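# Optimal Transitivity Laws

Claude

*Autonomous unpublished manuscript*

## Lower Bounds and a Classification for Rényi-Based Relaxations of Differential Privacy

**Abstract.** The program logic span-apRHL proves group privacy by transitivity rules. It has a rule for Rényi differential privacy (RDP), a rule with a harmonic loss for zero-concentrated differential privacy (zCDP), and no rule for truncated concentrated differential privacy (tCDP). We study how far these rules can be improved, for all *budgets*: upper bounds on the Rényi divergences of orders above one that are bounded away from zero.

For subprobability measures, we compute the best conclusion of any chain of budgets. Our main result is a dichotomy. For an explicit family of *power budgets* with a fixed exponent, two real parameters describe this conclusion. For every non-power budget, a continuous summary that determines the best conclusion of $k$ rescaled steps needs $k$ real parameters, even for terminating programs. Both tCDP and $(\xi,\rho)$-zCDP with $\xi,\rho>0$ are in the second case. We also show that, for fixed $\xi,\rho>0$, the harmonic loss is asymptotically necessary if the coefficient $k^2\rho$ is kept. Finally, we determine exactly when the RDP rule is tight for probability measures.

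## 1 Introduction

Differential privacy [DMNS06] owes much of its usefulness to two laws. *Composition* bounds the privacy loss of a sequence of computations. *Transitivity* bounds the loss along a sequence of inputs, and so extends a guarantee from individuals to groups. The relaxations RDP [Mir17], zCDP [BS16] and tCDP [BDRS18] were designed around the first law: each bounds Rényi divergences, and these bounds add under composition.

Sato, Barthe, Gaboardi, Hsu and Katsumata [SBGHK19] gave the three relaxations a common semantics by approximate span-liftings. Their logic span-apRHL has a single composition rule for all three, but its treatment of transitivity is not uniform. The RDP rule is a weak triangle inequality. The zCDP rule accepts only special parameters, and after $k$ steps it multiplies the offset $\xi$ by $kH_k$, where $H_k=\sum_{i\le k}1/i$. Bun and Steinke, who proved this bound, remark that its dependence on $\xi$ is not optimal, because $H_k$ disappears when $\rho=0$ [BS16, Section 5]. For tCDP, Sato et al. report that no analogous law is known [SBGHK19, Section 4.3].

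One might hope to repair this with sharper inequalities and a few more parameters in the judgments. We find the sharpest inequalities, and we show that no finite number of continuous parameters can express them for $(\xi,\rho)$-zCDP or tCDP.

Our method represents a Rényi bound by a concave map of the half-line. Transitivity becomes composition of maps, and rescaling the bound becomes conjugation by a dilation. A law with finitely many parameters then yields a finite-dimensional Lie algebra of vector fields, which we identify. We assume no smoothness of the bound.

After the background (Section 2) and preliminaries (Section 3), we make the following contributions.

- We compute the optimal transitivity law for arbitrary budgets on subprobability measures. It is also optimal for probability measures in the limit of large budgets (Section 4).
- We introduce power budgets, which obey a two-parameter law. They include pure differential privacy, RDP, $(0,\rho)$-zCDP, and a variant of tCDP. We prove that every other budget needs $k$ continuous parameters to determine the optimal conclusion of $k$ steps (Section 5).
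- We give a transitivity law for tCDP with the optimal cutoff, and we find the optimal offset for zCDP, both for subprobability measures (Section 6).
- We prove results for terminating programs at fixed budgets. A one-bit $(\xi,\rho)$-zCDP mechanism with $\xi,\rho>0$ can have group divergence $k^2\rho+(1-o(1))\,\xi k\log k$. The weak triangle inequality is tight on exactly one side of a linear threshold (Section 7).

Section 8 discusses related work and Section 9 concludes. The longer proofs are in the appendices.

## 2 Background: Motivation and Technical Challenges

### 2.1 Relaxations of Differential Privacy as Budgets

For $\alpha>1$ we write $\bar\alpha=\alpha/(\alpha-1)$, and we set $\bar\infty=1$. Logarithms are natural.

**Definition 2.1 (Rényi divergence).** For subprobability measures $\mu_1,\mu_2$ with densities $p_1,p_2$,
$$D^\alpha(\mu_1\|\mu_2)=\frac1{\alpha-1}\log\int p_1^\alpha p_2^{1-\alpha}.$$
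The value is $+\infty$ unless $\mu_1\ll\mu_2$.

**Definition 2.2 (Budget).** A *budget* is a function $f\colon(1,\infty)\to(0,\infty]$ that is finite somewhere and has $\inf f>0$. A pair $(\mu_1,\mu_2)$ *satisfies* $f$ if $D^\alpha(\mu_1\|\mu_2)\le f(\alpha)$ for all $\alpha>1$.

A privacy notion requires the output distributions on adjacent inputs to satisfy a budget. In the table, $1<\omega<\infty$.

| Notion | Budget $f(\alpha)$ |
|---|---|
| $(\varepsilon,0)$-DP | $\varepsilon$ |
| $(\omega,\rho)$-RDP | $\rho$ if $\alpha=\omega$, otherwise $\infty$ |
| $(\xi,\rho)$-zCDP | $\xi+\rho\alpha$ |
| $(\rho,\omega)$-tCDP | $\rho\alpha$ if $\alpha<\omega$, otherwise $\infty$ |

### 2.2 Transitivity Rules

The transitivity rules of span-apRHL have equality postconditions, and the span-lifting of equality is exactly a divergence bound [SBGHK19, Sections 5 and 6]. We therefore work directly with divergences.

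The rule [RDP-Trans] expresses the weak triangle inequality, which in our notation reads
$$D^\alpha(\mu_0\|\mu_2)\le \bar b\,D^a(\mu_0\|\mu_1)+D^b(\mu_1\|\mu_2)\qquad\text{when }\bar\alpha=\bar a\,\bar b.\tag{1}$$
Iterating [zCDP-Trans] turns $k$ steps of $(\xi,\rho)$-zCDP into $(kH_k\xi,\ k^2\rho)$-zCDP.

**Definition 2.3 (Optimal conclusion).** A *chain* for $(f_1,\dots,f_k)$ is a sequence of subprobability measures $\mu_0,\dots,\mu_k$ on one space such that each $(\mu_{i-1},\mu_i)$ satisfies $f_i$. It is *lossless* if all $\mu_i$ are probability measures. It is *symmetric* if each $(\mu_i,\mu_{i-1})$ also satisfies $f_i$.

A *model* $\mathsf M$ is one of the four classes of chains obtained by imposing or omitting these two conditions. Its *optimal conclusion* is
$$\mathrm{Opt}^{\mathsf M}(f_1,\dots,f_k)(\alpha)=\sup\{D^\alpha(\mu_0\|\mu_k)\mid(\mu_i)\text{ is a chain in }\mathsf M\}.$$

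The two models that omit losslessness are the *subprobability models*. The logic uses the model with neither condition, since programs may diverge and judgments are directed. Group privacy for ordinary mechanisms uses the model with both.

### 2.3 Challenge 1: Finding the Optimal Conclusion

Inequality (1) can be applied at many intermediate orders. To show that a rule is optimal, we must exclude all these choices and every other argument too. This requires chains that meet infinitely many moment constraints at once. Lossless chains are harder to build, because mass removed from one event must be put elsewhere.

### 2.4 Challenge 2: Closing the Parameters under Transitivity

A judgment carries finitely many real numbers. The optimal conclusion of two zCDP steps need not be a zCDP budget, so a rule must either weaken it or pass to a larger family. To rule out the second option, we need an invariant that does not depend on how that family is parametrized.

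## 3 Mathematical Preliminaries

### 3.1 A Variational Formula

For a probability measure $\nu$ and a subprobability measure $\mu$, let $K(\nu\|\mu)=\int\log(d\nu/d\mu)\,d\nu\in[0,\infty]$, with value $\infty$ unless $\nu\ll\mu$. Then
$$D^\alpha(\mu_1\|\mu_2)=\sup\{K(\nu\|\mu_2)-\bar\alpha K(\nu\|\mu_1)\mid K(\nu\|\mu_1)<\infty\}.\tag{2}$$
For probability measures this is [vEH14, Theorem 30]. Multiplying $\mu_1,\mu_2$ by $c_1,c_2>0$ adds $\bar\alpha\log c_1-\log c_2$ to both sides. Both sides are $-\infty$ if $\mu_1=0$, and both are $+\infty$ if $\mu_1\neq0=\mu_2$. So (2) holds for all subprobability measures.

### 3.2 Two Classical Tools

For probability densities $\nu_1,\nu_2$ and $0<\theta<1$, Gilardoni's form of Pinsker's inequality [vEH14, Theorem 31] states that
$$\log\int\nu_1^\theta\nu_2^{1-\theta}\le-2\theta(1-\theta)\Big(\int(\nu_2-\nu_1)_+\Big)^2.\tag{3}$$

The Borsuk–Ulam theorem states that a continuous map from a sphere in $\mathbb R^k$ to $\mathbb R^d$, with $d<k$, identifies some pair of antipodal points.

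## 4 Tail Maps of Budgets

We now attach to each budget a map of the half-line, chosen so that transitivity becomes composition.

### 4.1 Basic Properties of Tail Maps

**Definition 4.1.** A *tail map* is a continuous concave function $T\colon[0,\infty)\to(0,\infty)$ with $T(u)\ge u$. For a budget $f$ and a tail map $T$, put
$$T_f(u)=\inf_{\alpha>1}\big(\bar\alpha u+f(\alpha)\big),\qquad f_T(\alpha)=\sup_{u\ge0}\big(T(u)-\bar\alpha u\big).$$

Intuitively, an event of probability $e^{-u}$ under $\mu_1$ has probability at least $e^{-T_f(u)}$ under $\mu_2$.

The function $T(u)-u$ is concave and nonnegative, so all slopes of a tail map are at least $1$. In particular, tail maps are strictly increasing and closed under composition.

The function $T_f$ is concave, increasing and upper semicontinuous, and $T_f(u)\ge u+\inf f$. Hence it is a tail map. Conversely, $f_T$ is a budget, and $T_{f_T}=T$ because $T$ is the infimum of its tangent lines. Multiplying a budget by $s>0$ gives
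$$T_{sf}(u)=s\,T_f(u/s).$$

Direct minimization yields the following maps.

| Notion | Tail map $T_f(u)$ |
|---|---|
| $(\varepsilon,0)$-DP | $u+\varepsilon$ |
| $(\omega,\rho)$-RDP | $\bar\omega u+\rho$ |
| $(\xi,\rho)$-zCDP | $(\sqrt u+\sqrt\rho)^2+\xi$ |
| $(\rho,\omega)$-tCDP | $(\sqrt u+\sqrt\rho)^2$ if $\sqrt u\le(\omega-1)\sqrt\rho$, otherwise $\bar\omega u+\omega\rho$ |

**Lemma 4.2.** *A pair $(\mu_1,\mu_2)$ satisfies $f$ if and only if $K(\nu\|\mu_2)\le T_f(K(\nu\|\mu_1))$ whenever $K(\nu\|\mu_1)<\infty$.*

*Proof.* By (2), both conditions say that $K(\nu\|\mu_2)\le\bar\alpha K(\nu\|\mu_1)+f(\alpha)$ for all such $\nu$ and all $\alpha$. ∎

Budgets with the same tail map are therefore satisfied by the same pairs. We call them *equivalent*.

### 4.2 The Optimal Transitivity Law

**Definition 4.3.** The *transitive product* $f_1\star\dots\star f_k$ is the budget $f_T$ for $T=T_{f_k}\circ\dots\circ T_{f_1}$.

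This product is associative, and $(sf_1)\star(sf_2)=s(f_1\star f_2)$.

**Theorem 4.4.** *Let $F=f_1\star\dots\star f_k$.*

1. *In every model, $\mathrm{Opt}^{\mathsf M}(f_1,\dots,f_k)\le F$. Equality holds in the subprobability models.*
2. *In every model, $s^{-1}\mathrm{Opt}^{\mathsf M}(sf_1,\dots,sf_k)\to F$ pointwise as $s\to\infty$.*

*Proof.* The upper bound follows by applying Lemma 4.2 along the chain.

For equality, take $u_0\ge0$ and $u_i=T_{f_i}(u_{i-1})$. Let $\mu_i$ be the measure of mass $e^{-u_i}$ on a one-point space. Then $D^\alpha(\mu_i\|\mu_j)=u_j-\bar\alpha u_i$. This is at most $f_{i+1}(\alpha)$ for $j=i+1$, and at most $0$ for $j=i-1$. So the measures form a symmetric chain. The supremum of $u_k-\bar\alpha u_0$ over $u_0$ is $F(\alpha)$.

Part 2 is proved in Appendix B.1. ∎

Call a rule *homogeneous* if its instances are closed under multiplying all budgets by a common factor. Both [RDP-Trans] and [zCDP-Trans] are homogeneous. By Theorem 4.4, a homogeneous rule is valid in one model exactly when it is valid in all four.

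The next statement shows that (1) is complete for the subprobability models once the premises are put in normal form. For $z\ge1$, write $\hat f(z)=\sup_{u\ge 0}(T_f(u)-zu)$. The value $z=1$ corresponds to order $\infty$.

**Proposition 4.5.** $(f_1\star f_2)(\alpha)=\inf_{1\le z\le\bar\alpha}\big(z\,\hat f_1(\bar\alpha/z)+\hat f_2(z)\big)$.

*Proof.* The left side is the supremum of $T_{f_2}(v)-\bar\alpha u$ over $u,v\ge0$ with $v\le T_{f_1}(u)$. This concave program is strictly feasible at $(0,0)$. By Lagrange duality, its value is
$$\inf_{z\ge0}\ \sup_{u,v\ge0}\big(T_{f_2}(v)-zv+zT_{f_1}(u)-\bar\alpha u\big).$$
The inner supremum is infinite unless $1\le z\le\bar\alpha$, and otherwise it is the stated expression. ∎

## 5 Finite-Dimensional Transitivity Laws

We next ask which families of budgets can express their own transitive products.

### 5.1 Power Budgets

**Definition 5.1.** A *power budget* with exponent $\gamma\in(0,1]$ and parameters $\omega\in(1,\infty]$, $\rho>0$ is a budget whose tail map is
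$$T(u)=\big((\bar\omega u)^\gamma+\rho^\gamma\big)^{1/\gamma}.$$

Exponent $1$ gives RDP, and pure differential privacy when $\omega=\infty$. For $\gamma<1$, put $\kappa=\gamma/(1-\gamma)$. Hölder's inequality gives
$$(x^\gamma+y^\gamma)^{1/\gamma}=\inf\{Ax+By\mid A^{-\kappa}+B^{-\kappa}=1\}.$$
Taking $A=\bar\alpha/\bar\omega$ shows that $T$ is the tail map of
$$f(\alpha)=\rho\,\big(1-(\bar\omega/\bar\alpha)^\kappa\big)^{-1/\kappa}\quad(\alpha<\omega),\qquad f(\alpha)=\infty\quad(\alpha\ge\omega).$$

For $\gamma=1/2$ and $\omega=\infty$ this is $(0,\rho)$-zCDP. For $\gamma=1/2$ and finite $\omega$, it is the condition
$$D^\alpha\le\rho\alpha\,\frac{\omega-1}{\omega-\alpha}\qquad(1<\alpha<\omega).\tag{4}$$
Condition (4) follows from $(\rho,\omega)$-tCDP, and it implies $(2\rho,(\omega+1)/2)$-tCDP.

**Theorem 5.2.** *Let $f_1,f_2$ be power budgets with the same exponent $\gamma$ and parameters $(\omega_i,\rho_i)$. Then $f_1\star f_2$ is the power budget with exponent $\gamma$ and*
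$$\bar\omega=\bar\omega_1\bar\omega_2,\qquad\rho^\gamma=(\bar\omega_2\rho_1)^\gamma+\rho_2^\gamma.$$

*Proof.* In the coordinate $u^\gamma$, both tail maps are affine. Compose them. ∎

So in the subprobability models, two numbers describe the optimal conclusion of a chain of any length.

Power budgets also fit the semantics of span-apRHL. Each $D^\alpha$ is reflexive, composable and additive [SBGHK19, Section 4.3]. These three inequalities survive positive weights and suprema, so they hold for the divergence $\sup_{\alpha:f(\alpha)<\infty}D^\alpha/f(\alpha)$. They are the hypotheses under which [SBGHK19, Section 5] constructs a graded span-lifting.

### 5.2 A Lower Bound for All Other Budgets

The following theorem is the technical core of the paper. It is proved in Appendix A.

**Theorem 5.3 (Rigidity).** *Suppose that $f$ is not a power budget. Then for every $k$, the map*
$$(s_1,\dots,s_k)\mapsto(s_1f)\star\dots\star(s_kf)$$
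*is injective on some nonempty open subset of $(0,\infty)^k$.*

To turn this into a statement about rules, we count the real numbers that a rule must retain.

**Definition 5.4.** Let $\mathbf f$ be a finite list of budgets, and let $s\mathbf f$ be its entrywise multiple. A *summary of $k$ blocks of $\mathbf f$* in a model $\mathsf M$ is a continuous map $\sigma\colon(0,\infty)^k\to\mathbb R^d$ such that $\mathrm{Opt}^{\mathsf M}(s_1\mathbf f,\dots,s_k\mathbf f)$ depends only on $\sigma(s_1,\dots,s_k)$.

There is no restriction on how the conclusion is recovered from the summary. The identity map is a summary with $d=k$.

**Theorem 5.5 (Main theorem).** *In each of the four models, every summary of $k$ blocks of $\mathbf f$ has $d\ge k$, in both of the following cases:*

1. *$\mathbf f=(f)$, where $f$ is not a power budget;*
2. *$\mathbf f=(f_1,f_2)$, where $f_1,f_2$ are power budgets with exponents $\gamma_1>\gamma_2$.*

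*Proof.* In case 2, put $f=f_1\star f_2$. We first check that this is not a power budget.

The tail map of a power budget with exponent $\gamma$ has $T(u)-T(0)\asymp u^\gamma$ at $0$. At infinity, $T(u)/u$ exceeds its limit by a term of order $u^{-\gamma}$. For $T_{f_2}\circ T_{f_1}$, the first order is $u^{\gamma_1}$, since $T_{f_2}$ has a finite positive derivative at $T_{f_1}(0)>0$. The second order is $u^{-\gamma_2}$. The exponents disagree, so $f$ is not a power budget.

In both cases, write
$$G(\mathbf s)=(s_1f)\star\dots\star(s_kf),\qquad O(\mathbf s)=\mathrm{Opt}^{\mathsf M}(s_1\mathbf f,\dots,s_k\mathbf f).$$
We claim that
$$\mathbf s^n\to\mathbf s\in(0,\infty)^k\quad\Longrightarrow\quad n^{-1}O(n\mathbf s^n)\to G(\mathbf s)\text{ pointwise}.\tag{5}$$
Indeed, $O$ is monotone, and eventually $(1-\epsilon)\mathbf s\le\mathbf s^n\le(1+\epsilon)\mathbf s$. By Theorem 4.4(2), the lower and upper limits lie between $(1-\epsilon)G(\mathbf s)$ and $(1+\epsilon)G(\mathbf s)$. This proves (5).

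By Theorem 5.3, $G$ is injective on a closed ball in $(0,\infty)^k$, with some center $\mathbf c$ and radius $r>0$. Suppose that $d<k$. For each $n$, the Borsuk–Ulam theorem gives a vector $\mathbf e_n$ of norm $r$ with
$$\sigma(n(\mathbf c+\mathbf e_n))=\sigma(n(\mathbf c-\mathbf e_n)).$$
The values of $O$ at these two points then agree. Pass to a subsequence with $\mathbf e_n\to\mathbf e$. By (5), $G(\mathbf c+\mathbf e)=G(\mathbf c-\mathbf e)$, which contradicts injectivity. ∎

**Corollary 5.6 (Classification).** *Let $\Theta\subseteq\mathbb R^d$ index budgets $f_\theta$, and let $\bullet$ be a continuous binary operation on $\Theta$. Assume the following.*

- *For each $\theta$, there is a continuous path $s\mapsto s\cdot\theta$ in $\Theta$ with $f_{s\cdot\theta}$ equivalent to $sf_\theta$ for all $s>0$.*
- *In some model and for each $k$, the left-bracketed product $\theta_1\bullet\dots\bullet\theta_k$ determines $\mathrm{Opt}^{\mathsf M}(f_{\theta_1},\dots,f_{\theta_k})$.*

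*Then all $f_\theta$ are power budgets with one common exponent.*

*Proof.* Otherwise one of the cases of Theorem 5.5 occurs. Multiplying the rescaled parameters by $\bullet$ then gives a $d$-dimensional summary of $d+1$ blocks. ∎

In particular, no such family contains both pure differential privacy and $(0,\rho)$-zCDP, although each has a one-parameter law.

## 6 Case Study: the Transitivity Rules of Span-apRHL

In this section, optimality refers to the subprobability models. By Theorem 4.4, the lower bounds also apply to homogeneous rules for lossless symmetric chains.

### 6.1 A Law for tCDP

**Theorem 6.1.** *Let $f_i$ be the $(r_i^2,\omega_i)$-tCDP budget, with $r_i>0$, for $i=1,2$. Put*
$$r=r_1+r_2,\qquad\omega=\frac{\min(\omega_1r_1+r_2,\ \omega_2r_2)}{r}.$$
*Then $(f_1\star f_2)(\alpha)\ge r^2\alpha$, with equality exactly when $\alpha\le\omega$. The value is finite exactly when $\bar\alpha\ge\bar\omega_1\bar\omega_2$.*

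*Proof.* Let $T=T_{f_2}\circ T_{f_1}$. By the table in Section 4.1, $T(u)\ge(\sqrt u+r)^2$. Equality holds exactly when
$$\sqrt u\le(\omega_1-1)r_1\quad\text{and}\quad\sqrt u+r_1\le(\omega_2-1)r_2,$$
that is, when $\sqrt u\le(\omega-1)r$.

The function $(\sqrt u+r)^2-\bar\alpha u$ has maximum $r^2\alpha$, attained at $\sqrt u=(\alpha-1)r$. If $\alpha>\omega$, then $T(u)-\bar\alpha u$ is strictly larger at this point. If $\alpha<\omega$, this point is a local maximum of the concave function $T(u)-\bar\alpha u$, hence a global one. The case $\alpha=\omega$ follows from lower semicontinuity of $f_T$.

Finally, $T$ is eventually affine with slope $\bar\omega_1\bar\omega_2$. This gives the last claim. ∎

When $\omega>1$, the two steps therefore give $(r^2,\omega)$-tCDP, and neither parameter can be improved. For $k$ identical $(\rho,\omega)$-tCDP steps, the same argument gives the bound $k^2\rho\alpha$ exactly for $\alpha\le\omega/k$. This is the cutoff in the group privacy bound of [BDRS18].

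The tail map of tCDP is not analytic on $(0,\infty)$, so tCDP is not a power budget and Theorem 5.5 applies. Its variant (4), by contrast, has an exact two-parameter law.

### 6.2 The Optimal Offset for zCDP

Let $\xi,\rho>0$ and $T(u)=(\sqrt u+\sqrt\rho)^2+\xi$. If this came from a power budget, its behavior at $0$ and at infinity would force $T(u)=(\sqrt u+\sqrt{\xi+\rho})^2$, which is false. So Theorem 5.5 applies here too.

We can still ask for the best conclusion of the form used by [zCDP-Trans]. Let $\Xi_k$ be the least $\Xi$ such that $k$ steps of $(\xi,\rho)$-zCDP imply $(\Xi,k^2\rho)$-zCDP. Write $\log_+x=\max(0,\log x)$.

**Theorem 6.2.** *For all $\xi,\rho>0$ and $k\ge1$, we have $\Xi_k=T^{\circ k}(0)-k^2\rho$, and*
$$-3\le\frac{\Xi_k}{k\xi}-\log_+\frac{k\rho}{\xi+\rho}\le7.$$
*Moreover, $\Xi_k\le kH_k\xi$, and $\Xi_k/\xi\to kH_k$ as $\xi/\rho\to0$.*

The proof is in Appendix B.2. Thus $kH_k$ is the best coefficient of $\xi$ that does not depend on $\xi/\rho$. The optimal offset is $O(k\xi)$ while $k\rho\le\xi+\rho$, and the logarithm appears beyond that point. This accounts for the observation of Bun and Steinke at $\rho=0$.

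## 7 Lossless Examples

Theorem 4.4 treats lossless chains only in the limit of large budgets. We now keep the budgets fixed.

### 7.1 A One-Bit Mechanism

Call two databases in $\{0,1\}^k$ adjacent if they differ in one entry. Consider the program that counts the ones in $x$ and samples a single bit:
$$j\leftarrow\textstyle\sum_i x[i];\qquad y\xleftarrow{\$}\mathtt{Bern}(p[j]).$$
Write $\mathcal A(x)$ for the distribution of $y$.

**Theorem 7.1.** *Fix $\xi,\rho>0$. For all large $k$, there is a table $p[0],\dots,p[k]$ such that $\mathcal A$ is $(\xi,\rho)$-zCDP and*
$$K\big(\mathcal A(0^k)\,\big\|\,\mathcal A(1^k)\big)\ge k^2\rho+\xi k\log k-O_{\xi,\rho}\big(k\sqrt{\log k}\big).$$

The proof is in Appendix B.3. For probability measures, $D^\alpha\ge K$. Letting $\alpha\downarrow1$, any $(\Xi,k^2\rho)$-zCDP guarantee for groups of size $k$ therefore needs $\Xi\ge(1-o(1))kH_k\xi$. The harmonic term is the true second-order term of the worst-case group divergence, with the correct constant.

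### 7.2 The Weak Triangle Inequality

For subprobability measures, [RDP-Trans] is optimal at all positive budgets, by Theorems 4.4 and 5.2. For probability measures there is a threshold.

**Theorem 7.2.** *Let $1<a,b<\infty$, $\bar\alpha=\bar a\bar b$, and $\rho_1,\rho_2>0$. Consider probability measures with $D^a(\mu_0\|\mu_1)\le\rho_1$ and $D^b(\mu_1\|\mu_2)\le\rho_2$. The supremum of $D^\alpha(\mu_0\|\mu_2)$ equals $\bar b\rho_1+\rho_2$ if and only if*
$$(a-1)\rho_1\le(b-1)\rho_2.$$
*Moreover, whenever $d_1=D^a(\mu_0\|\mu_1)$ and $d_2=D^b(\mu_1\|\mu_2)$ are finite,*
$$D^\alpha(\mu_0\|\mu_2)\le\bar b\,d_1+d_2-\frac{2\alpha}{a(b-1)}\Big(e^{-(b-1)d_2/a}-e^{-(a-1)d_1/a}\Big)_+^{2a}.\tag{6}$$

The proof is in Appendix B.4. So [RDP-Trans] can be strengthened for lossless programs, but only beyond this threshold, and only by a rule that is not homogeneous.

## 8 Related Works

### 8.1 Transitivity for Rényi divergences

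Weak triangle inequalities appear in [LSS14, BS16, Mir17], and [SBGHK19] extends (1) to subprobability measures. The addition of $\sqrt\rho$ for $(0,\rho)$-zCDP is known; see [Ste22]. Group bounds for identical steps are in [BS16, BDRS18]. By Proposition 4.5, our upper bounds for subprobability measures can all be reached by optimizing (1). Our contribution is their optimality, the classification, and the results of Section 7.

Tail maps are a logarithmic form of the probability preservation inequality [LSS14, Mir17]. Lemma 4.2 restates the variational formula of [Sha11, vEH14]. Condition (4) has the shape of the sub-gamma bounds used in concentration theory [BLM13].

### 8.2 Other approaches to group privacy

Dong, Roth and Su [DRS22] obtain tight group privacy by composing trade-off functions. Definition 4.3 is the analogue of their operation for Rényi budgets. Our classification does not cover definitions by trade-off functions.

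Recent optimal conversions from Rényi bounds to trade-off functions [RGCSK26, CPA26] concern a single pair of distributions, whereas our bounds concern the Rényi divergence between the ends of a chain. Building a table of Bernoulli biases one step at a time, as in Theorem 7.1, is familiar from private partition selection [DVGM22].

### 8.3 Transformation groups of the line

The last step of Appendix A is a special case of Lie's classification of finite-dimensional algebras of vector fields on the line; see [Olv95]. Spanning tangent directions by pulled-back fields follows the idea of the orbit theorem [Sus73]. The regularity of finite-dimensional translation-invariant spaces is classical [AK64]. We prove the versions we need, since tail maps are neither smooth nor surjective in general.

## 9 Conclusion and Future Work

We have computed the optimal transitivity law for Rényi budgets on subprobability measures. Among families closed under rescaling, only power budgets of one exponent can express it with finitely many continuous parameters. We have also shown that the harmonic term in the zCDP rule is necessary when $k^2\rho$ is kept, and located the range in which the RDP rule can be improved.

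Two questions remain open here. First, we do not have a formula for the optimal lossless conclusion at general fixed budgets, and we do not claim that (6) is sharp beyond the threshold. Second, Theorem 5.5 concerns exact conclusions. It would be useful to know how many parameters are needed to come within a factor $1+\epsilon$.

## Appendix A: Rigidity of Transitive Products

We prove Theorem 5.3. Let $T=T_f$ and $T_s(u)=sT(u/s)$. A *word* is a finite composite of maps $T_s$, possibly the identity.

A prime denotes the right derivative on $(0,\infty)$. Words are increasing and concave, so their right derivatives are right-continuous and obey the chain rule. These derivatives are at least $1$.

We regard functions on $(0,\infty)$ as vector fields. The *pullback* by a word $W$ is the linear map
$$W^*v=(v\circ W)/W'.$$
It satisfies $(Z\circ W)^*=W^*Z^*$. Its kernel consists of the functions vanishing on $(W(0),\infty)$.

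Let $E(u)=u$. For $\mathbf s=(s_1,\dots,s_k)$, define
$$W_0=\mathrm{id},\qquad W_i=T_{s_i}\circ W_{i-1},\qquad v_i=W_i^*E=W_i/W_i'.$$
The tail map of $(s_1f)\star\dots\star(s_kf)$ is $W_k$. The theorem therefore follows from the next two lemmas.

**Lemma A.1.** *If $v_0,\dots,v_k$ are linearly independent at $\mathbf s$, then the map from parameters to $W_k$ is injective near $\mathbf s$.*

*Proof.* Call $u>0$ *good* if $T$ is differentiable at every $W_{i-1}(u)/s_i$. All but countably many points are good.

A concave function that is differentiable at a point is strictly differentiable there: its difference quotients between any two points tending to that point converge to the derivative. Strict differentiability is preserved by composition. So for good $u$, the value $W_k(u)$ is strictly differentiable in the parameters at $\mathbf s$.

Since $s\,\partial_sT_s(u)=T_s(u)-uT_s'(u)$, the chain rule gives
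$$s_i\,\partial_{s_i}W_k(u)=W_k'(u)\big(v_i(u)-v_{i-1}(u)\big).$$
The $k$ functions $v_i-v_{i-1}$ are independent. By right-continuity, they remain independent on the good points. Hence there are good points $u_1,\dots,u_k$ for which the map to $(W_k(u_j))_{j\le k}$ has an invertible Jacobian at $\mathbf s$. A map that is strictly differentiable at a point, with invertible derivative, is injective near that point. ∎

**Lemma A.2.** *If $v_0,\dots,v_k$ are linearly dependent for every $\mathbf s\in(0,\infty)^k$, then $f$ is a power budget.*

*Proof.* Let $n\ge1$ be least such that $v_0,\dots,v_n$ are always dependent. Choose $\mathbf s^0\in(0,\infty)^{n-1}$ for which $v_0,\dots,v_{n-1}$ are independent. Write $S$ for their span, and $W$ for the word $W_{n-1}$ at $\mathbf s^0$.

**Step 1: $T$ is analytic on $(0,\infty)$.** Let $v=T/T'$. Let $Y$ be the span of the functions $T_s^*E$, that is, of $u\mapsto s\,v(u/s)$ for $s>0$.

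Appending $s$ to $\mathbf s^0$ shows that $W^*T_s^*E\in S$. So the restriction of $Y$ to $(W(0),\infty)$ has dimension at most $n$. Since $Y$ is invariant under dilations, the same holds on $(\epsilon,\infty)$ for every $\epsilon>0$. Linear independence of finitely many functions is witnessed at finitely many points, so $\dim Y\le n$.

Put $w(x)=e^{-x}v(e^x)$. The translates of $w$ thus span a finite-dimensional space of right-continuous, locally bounded functions. This space embeds in $L^1_{\mathrm{loc}}(\mathbb R)$, where translation is continuous. Translation by $x$ therefore acts on it as $e^{xA}$ for some linear map $A$.

Evaluating at $0$ gives $w(x)=(e^{xA}w)(0)$, which is analytic in $x$. Since $v>0$ and $(\log T)'=1/v$, the map $T$ is analytic on $(0,\infty)$.

**Step 2: the pullbacks of $E$ span a finite-dimensional space.** Let $V$ be the span of $Z^*E$ over all words $Z$.

Choose $n$ points $u_j$ such that $\det(v_i(u_j))_{0\le i,j<n}$ is nonzero at $\mathbf s^0$. By Step 1 this determinant is analytic in the parameters. So it is nonzero on a dense open set $U\subseteq(0,\infty)^{n-1}$.

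Fix $N\ge n$. Consider $\mathbf s\in(0,\infty)^N$ such that every block of $n-1$ consecutive entries lies in $U$. Such $\mathbf s$ are dense. For the subsequence $(s_{i+1},\dots,s_{i+n})$, the first $n$ associated fields are independent, while all $n+1$ are dependent. Pulling the resulting relation back by $W_i$ gives
$$v_{i+n}\in\mathrm{span}(v_i,\dots,v_{i+n-1}).$$
By induction, $v_0,\dots,v_{n-1},v_N$ are dependent. Dependence means that all evaluation determinants vanish, so by continuity it holds for every $\mathbf s\in(0,\infty)^N$.

Now let the first $n-1$ entries be $\mathbf s^0$. We obtain $W^*Z^*E\in S$ for every word $Z$. Pullback is injective on analytic functions, so $\dim V\le n$.

**Step 3: $V$ is a Lie algebra.** Write $[y,z]=yz'-y'z$. Pullbacks preserve this bracket.

In the coordinate $x=\log u$, a field $y$ is represented by $e^{-x}y(e^x)$. The bracket keeps its form, and $E$ becomes the constant $1$. Conjugating a word by a dilation gives another word, so in this coordinate $V$ is translation-invariant. Being finite-dimensional, it is closed under $d/dx$. In other words, $[E,V]\subseteq V$.

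For every word $Z$, the map $Z^*$ sends $V$ injectively into itself, hence onto itself. Therefore
$$[Z^*E,V]=[Z^*E,Z^*V]=Z^*[E,V]\subseteq V.$$
The fields $Z^*E$ span $V$, so $[V,V]\subseteq V$.

**Step 4: $V$ has dimension two.** We stay in the coordinate $x$. For a word $Z$, both $Z(u)/u$ and $Z'(u)$ tend to the same limit in $[1,\infty)$ as $u\to\infty$. So each generator of $V$ tends to $1$ as $x\to\infty$. Hence $V=\mathbb R\oplus V_0$, where $V_0$ consists of the elements tending to $0$.

By concavity, $T(u)-uT'(u)\ge T(0)>0$. Thus $w>1$, and $w-1$ is a nonzero element of $V_0$.

The space $V_0$ is translation-invariant, so $d/dx$ acts on its complexification. Each eigenvalue $\zeta$ has the eigenfunction $e^{\zeta x}$, which tends to $0$. Hence $\operatorname{Re}\zeta<0$.

Let $\zeta_0$ be an eigenvalue of least real part. Let $y=P(x)e^{\zeta x}$, with $P$ a polynomial, be any generalized eigenvector in the complexification of $V_0$. The bracket
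$$[e^{\zeta_0x},y]=e^{\zeta_0x}(y'-\zeta_0y)$$
lies in the complexification of $V$, and it is a polynomial times $e^{(\zeta_0+\zeta)x}$. The real part of $\zeta_0+\zeta$ is smaller than that of every eigenvalue of $d/dx$ on this space. So the bracket vanishes, and $y$ is a multiple of $e^{\zeta_0x}$.

Thus $V_0$ is one-dimensional, and $\zeta_0=-\gamma$ is real and negative.

**Step 5: solving for $T$.** We now have $w=1+ce^{-\gamma x}$ with $c>0$. Equivalently, $T/T'=u+cu^{1-\gamma}$. Integration gives
$$T(u)=C(u^\gamma+c)^{1/\gamma},\qquad T'(u)=C(1+cu^{-\gamma})^{1/\gamma-1}.$$
Concavity forces $\gamma\le1$, and $T(u)\ge u$ forces $C\ge1$. So $f$ is a power budget with $\bar\omega=C$ and $\rho=Cc^{1/\gamma}$. ∎

## Appendix B: Omitted Proofs

### B.1 Lossless Chains

**Lemma B.1.** *Let $f$ be a budget with $m=\inf f$, and let $1\le u<v<T_f(u)$. Put $L=v-u$, $\delta=T_f(u)-v$ and $\lambda_0=u/(2L)$. Suppose that*
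$$(L+2)e^{-u/2}\le m\qquad\text{and}\qquad e^{-\lambda_0\delta}+e^{-\lambda_0m}\le1.$$
*Then $\mathrm{Bern}(e^{-u})$ and $\mathrm{Bern}(e^{-v})$ satisfy $f$ in both directions.*

*Proof.* In the reverse direction, the likelihood ratio is at most $1/(1-e^{-u})$. So every Rényi divergence in that direction is at most $2e^{-u}\le m$.

In the forward direction, put $\lambda=\alpha-1$. Then
$$e^{\lambda D^\alpha}\le1-e^{-u}+e^{-u+\lambda L}.$$
If $\lambda\le\lambda_0$, the right side is at most
$$1+\lambda Le^{-u+\lambda L}\le1+\lambda Le^{-u/2}\le e^{\lambda m}.$$
If $\lambda\ge\lambda_0$ and $f(\alpha)<\infty$, we use $v+\delta\le\bar\alpha u+f(\alpha)$. This rearranges to $-u+\lambda L\le\lambda(f(\alpha)-\delta)$. The right side is then at most
$$e^{\lambda f(\alpha)}\big(e^{-\lambda m}+e^{-\lambda\delta}\big)\le e^{\lambda f(\alpha)}.\qquad∎$$

*Proof of Theorem 4.4(2).* By part 1, only the lower limit needs proof, and it suffices to treat lossless symmetric chains.

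Fix $u_0>0$ and $0<\delta<\min_i\inf f_i$. Put $u_i=T_{f_i}(u_{i-1})-\delta$, so that $u_i>u_{i-1}$. Apply Lemma B.1 to the budget $sf_i$ and the points $su_{i-1},su_i$. The quantities $m,u,L,\delta$ of the lemma grow linearly in $s$, while $\lambda_0$ stays fixed. So its hypotheses hold for all large $s$.

The measures $\mu_i=\mathrm{Bern}(e^{-su_i})$ then form a lossless symmetric chain. Keeping only the outcome $1$ in Definition 2.1 gives
$$D^\alpha(\mu_0\|\mu_k)\ge s(u_k-\bar\alpha u_0).$$
Divide by $s$ and let $s\to\infty$. Then let $\delta\to0$ and take the supremum over $u_0$. ∎

### B.2 The Optimal Offset

*Proof of Theorem 6.2.* By scaling we may take $\rho=1$. Theorem 4.4 gives
$$\Xi_k=\sup_{u\ge0}\big(T^{\circ k}(u)-(\sqrt u+k)^2\big).$$
Put $y_0=\sqrt u$, $y_i=\sqrt{(y_{i-1}+1)^2+\xi}$ and $m_i=(y_i+y_{i-1}+1)/2$. Then $y_i-y_{i-1}-1=\xi/(2m_i)$. Telescoping the quantities $(y_i+k-i)^2$ gives
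$$T^{\circ k}(u)-(\sqrt u+k)^2=\xi\sum_{i=1}^k\Big(1+\frac{k-i}{m_i}\Big).\tag{7}$$
Each $m_i$ increases with $u$, so the supremum is attained at $u=0$. This proves the formula for $\Xi_k$.

At $u=0$, induction gives $\sqrt{i^2+i\xi}\le y_i\le i+\sqrt{i\xi}$. Hence
$$\max\big(i,\tfrac12\sqrt{i\xi}\big)\le m_i\le i+\sqrt{i\xi}.$$
Substituting in (7) proves $\Xi_k\le kH_k\xi$, and also the limit as $\xi\to0$.

For the two-sided estimate, let $R=\sum_{i\le k}1/m_i$. By (7) and $m_i\ge i$,
$$R\le\Xi_k/(k\xi)\le R+1.$$
The terms with $i\le\xi$ contribute between $0$ and $\sum_{i\le\xi}2/\sqrt{i\xi}\le4$ to $R$. For $i>\xi$, we have $0\le1/i-1/m_i\le\sqrt\xi\,i^{-3/2}$, and these errors sum to at most $3$. Finally,
$$0\le\sum_{\xi<i\le k}\frac1i-\log_+\frac{k}{1+\xi}\le1+\log2.$$
Together these give the bounds $-3$ and $7$. ∎

### B.3 The One-Bit Mechanism

*Proof of Theorem 7.1.* Put $r=\sqrt\rho$, $m=\xi+\rho$ and $T(u)=(\sqrt u+r)^2+\xi$. All implied constants depend only on $\xi$ and $\rho$.

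Consider Lemma B.1 with $v=T(u)-\xi/\sqrt u$. As $u\to\infty$,
$$L=2r\sqrt u+O(1),\qquad\lambda_0\delta\to\xi/(4r)>0,\qquad\lambda_0m\to\infty.$$
So there is a constant $u_0\ge1$ such that the lemma applies for all $u\ge u_0$.

Define $u_{i+1}=T(u_i)-\xi/\sqrt{u_i}$ and $y_i=\sqrt{u_i}$. Then
$$y_{i+1}-y_i-r=\frac{\xi(1-1/y_i)}{y_{i+1}+y_i+r}=\frac{\xi}{2y_i}+O(y_i^{-2}).$$
The middle expression is nonnegative, so $y_i\ge1+ir$. Summing once gives $y_i=ir+O(\log(i+2))$. Substituting this back and summing again gives $y_n=nr+\frac{\xi}{2r}\log n+O(1)$. Therefore
$$u_n=n^2\rho+\xi n\log n+O(n).\tag{8}$$

We can pass from the bias $1-e^{-u_0}$ to the bias $e^{-u_0}$ in a constant number $c$ of steps, each changing both $\log p$ and $\log(1-p)$ by at most $m$. Such steps satisfy the budget in both directions.

Let $h=\lceil\sqrt{\log k}/r\rceil$ and $n=k-h-c$. Take the table
$$1-e^{-u_h},\ \dots,\ 1-e^{-u_0},\quad(\text{the }c\text{ connecting steps}),\quad e^{-u_0},\ \dots,\ e^{-u_n}.$$
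It has $k$ steps in total. The last $n$ steps satisfy the budget in both directions by Lemma B.1. So do the first $h$, after exchanging the two outcomes. Hence $\mathcal A$ is $(\xi,\rho)$-zCDP.

Since $u_h\ge(hr)^2\ge\log k$, we have $p[0]\ge1-1/k$. A bit has entropy at most $\log2$, so
$$K\big(\mathcal A(0^k)\|\mathcal A(1^k)\big)\ge(1-1/k)\,u_n-\log2.$$
Now use (8) with $n=k-O(\sqrt{\log k})$. ∎

### B.4 The Threshold for the Weak Triangle Inequality

*Proof of Theorem 7.2.* We first prove (6). Let $p_0,p_1,p_2$ be densities, and put $M_1=e^{(a-1)d_1}$ and $M_2=e^{(b-1)d_2}$. Finiteness gives $\mu_0\ll\mu_1\ll\mu_2$. On $\{p_1>0\}$, define the probability densities
$$\nu_1=p_0^ap_1^{1-a}/M_1,\qquad\nu_2=p_1^bp_2^{1-b}/M_2.$$

Let $\theta=\alpha/a$. The relation $\bar\alpha=\bar a\bar b$ gives $(1-\theta)(b-1)=\alpha-1$ and $\theta(a-1)=(1-\theta)b$. Hence $0<\theta<1$ and $p_0^\alpha p_2^{1-\alpha}=(M_1\nu_1)^\theta(M_2\nu_2)^{1-\theta}$. It follows that
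$$D^\alpha(\mu_0\|\mu_2)=\bar b\,d_1+d_2+\frac1{\alpha-1}\log\int\nu_1^\theta\nu_2^{1-\theta}.\tag{9}$$

Since $\mu_0$ has mass one,
$$\int\nu_1^{1/a}p_1^{1-1/a}=M_1^{-1/a}.$$
Since Rényi divergences of probability measures are nonnegative,
$$\int\nu_2^{1/a}p_1^{1-1/a}=M_2^{-1/a}\int p_1(p_1/p_2)^{(b-1)/a}\ge M_2^{-1/a}.$$
Subadditivity of $t\mapsto t^{1/a}$ and Hölder's inequality now give
$$M_2^{-1/a}-M_1^{-1/a}\le\int(\nu_2-\nu_1)_+^{1/a}p_1^{1-1/a}\le\Big(\int(\nu_2-\nu_1)_+\Big)^{1/a}.$$
Combining this with (3) and (9) proves (6).

Suppose that $(a-1)\rho_1>(b-1)\rho_2$. By (1), a sequence of chains approaching $\bar b\rho_1+\rho_2$ would have $d_i\to\rho_i$. The correction in (6) would then tend to a positive number, which is a contradiction.

Conversely, suppose that $(a-1)\rho_1\le(b-1)\rho_2$, and put $M=e^{(a-1)\rho_1}$. For small $t>0$, let $\mu_0,\mu_1,\mu_2$ be Bernoulli distributions with the decreasing biases
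$$(M-1)t,\qquad(M-1)t^{\bar a},\qquad(M-1)t^{\bar a\bar b}.$$
Consider the integrals defining $D^a(\mu_0\|\mu_1)$, $D^b(\mu_1\|\mu_2)$ and $D^\alpha(\mu_0\|\mu_2)$. In each of them, the outcome $1$ contributes exactly $M-1$. The outcome $0$ contributes at most $1$, and its contribution tends to $1$ as $t\to0$.

Put $\tau=\rho_2-(\log M)/(b-1)\ge0$. Multiply $\mu_2$ by $e^{-\tau}$, and place the missing mass on a new point. This adds $\tau$ to the last two divergences, so both premises hold. As $t\to0$,
$$D^\alpha(\mu_0\|\mu_2)\to\frac{\log M}{\alpha-1}+\tau=\bar b\rho_1+\rho_2,$$
where we used $\frac1{\alpha-1}=\frac{\bar b}{a-1}+\frac1{b-1}$. ∎
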